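# A Short Proof of the Regret Bound for Multitask Representation Learning in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Yue, Zhao, Du and Huang study an agent that plays $M$ contextual bandits whose mean rewards are linear in one unknown $k$-dimensional representation from a general class $\Phi$. Their main theorem bounds the regret of the GFUCB algorithm by $\tilde O\big(\sqrt{MdT(Mk+\log\mathcal N(\Phi))}\big)$, where $d$ is the eluder dimension of a single task. We give a short, self-contained proof. One union bound shows that the confidence sets are valid. One application of the pigeonhole principle and one integral then bound the regret, through an inequality that can be added over tasks. The argument also repairs two steps of the original analysis.

## 1 Introduction

When several tasks share a representation, the cost of learning it should be paid only once. Lu et al. (2025, Theorem 1.1), following their conference paper (Lu et al., 2022), make this precise for contextual bandits with non-linear representations. Their Generalized Functional Upper Confidence Bound algorithm (GFUCB) acts optimistically within one confidence set for all $M$ tasks. The squared radius $\beta$ of this set contains the entropy of $\Phi$ once, rather than $M$ times.

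The difficulty is to carry this saving over to the regret. The confidence set limits the total squared error of the $M$ tasks on past data, but the division of that total among the tasks can change in every round. Applying the classical single-task bound with the whole budget $\beta$ for each task gives $M\sqrt{dT\beta}$. The theorem asks for $\sqrt{MdT\beta}$.

### 1.1 Our Contribution

**A short proof.** We prove the theorem for the same algorithm, function classes and eluder dimension, with adversarial contexts and explicit constants. The only outside facts used are Ville's inequality and the covering number of a Euclidean ball. The proof needs no orthogonal decompositions, confidence widths, dyadic peeling or multitask eluder dimension.

**The simplifying step.** Let $e_t$ be a task's prediction error in round $t$, and let $b_t$ be its squared error on past data. The usual argument counts the rounds with $\epsilon<e_t$. We count only those with $\lambda b_t\le\epsilon<e_t$. This count requires no bound on $b_t$, and its integral over $\epsilon$ controls $\sum_t(e_t-\lambda b_t)$.

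**Two repairs.** The original proof identifies the eluder dimension of a sum over tasks with that of one task. This is invalid, and we avoid it (Section 4.5). Also, our radius has the order $\tilde O(Mk+\log\mathcal N(\Phi))$ prescribed for GFUCB, but it has a logarithmic factor that the formula in the original appendix lacks. With that formula the regret can be linear (Section 4.4).

The separate theorems of Lu et al. (2025) on independent learning, MDPs and transfer are not treated here.

## 2 Related Work

Hu et al. (2021) analysed a joint confidence set for linear representations, and Lu et al. (2022, 2025) extended the approach to general classes. The latter proof has three stages. It projects the noise onto subspaces determined by the features, counts the rounds with large joint width, and converts these counts into regret. Part of the counting argument is deferred to Russo and Van Roy (2013).

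Russo and Van Roy introduced the eluder dimension, and two of our ingredients are theirs. Lemma 1 is a version of their supermartingale argument for least squares. Distributing inputs among disjoint independent sequences comes from their Proposition 3. Integration over the error threshold is familiar from $\ell_1$ eluder bounds with a fixed budget; see Liu et al. (2022, Proposition 21) and Wang et al. (2023, Theorem 5.3).

The closest work is Dann et al. (2021, Proposition 3), adapted by Zhong et al. (2022, Lemma 3.16). The form of our Lemma 2 is that of their decoupling inequality. Their proof sorts rounds into buckets, weights the errors by bucket index, and applies Jensen's inequality and an auxiliary lemma. Their buckets also test each entry at its own scale, whereas Definition 2 below requires one scale for the whole sequence. Another route bounds sums of ratios such as $e_t^2/(1+b_t)$ by peeling (Ye et al., 2023, Lemma 5.1; Qin and Zhang, 2026, Proposition 6; Pedramfar and Ravanbakhsh, 2026, Lemma 7).

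Our contribution is the direct proof of Lemma 2 by the two-sided count, and its use to handle all tasks by addition. None of the results above is assumed.

## 3 Preliminaries

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in the problem parameters and in $1/\delta$. For arrays $u,v$ indexed by $[T]\times[M]$, let

$$\langle u,v\rangle_t=\sum_{s<t}\sum_{i=1}^M u_{s,i}v_{s,i},\qquad \|u\|_t^2=\langle u,u\rangle_t .$$

The covering number $\mathcal N(\Phi,\alpha)$ is the least size of a subset of $\Phi$ that approximates every member within $\alpha$ in the norm $\sup_x\|\phi(x)\|_2$.

### 3.2 Multitask Contextual Bandits

In round $t\in[T]$, each task $i\in[M]$ presents a context $C_{t,i}\in\mathcal C$ and an action set $\mathcal A_{t,i}\subseteq\mathcal A$. These may depend arbitrarily on the past. The agent chooses $A_{t,i}\in\mathcal A_{t,i}$ for every task and observes

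$$R_{t,i}=f_\star^{(i)}(x_{t,i})+\eta_{t,i},\qquad x_{t,i}=(C_{t,i},A_{t,i}).$$

Its regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{A\in\mathcal A_{t,i}}f_\star^{(i)}(C_{t,i},A)-f_\star^{(i)}(x_{t,i})\Big).$$

Inside $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$, a tuple of functions $f=(f^{(1)},\dots,f^{(M)})$ stands for the array of values $f^{(i)}(x_{s,i})$.

### 3.3 Eluder Dimension

**Definition 1 ($\epsilon$-independent).** *An input $x$ is $\epsilon$-independent of $x_1,\dots,x_n$ with respect to $\mathcal F$ if some difference $g$ of two members of $\mathcal F$ satisfies $\sum_{j=1}^n g(x_j)^2\le\epsilon^2<g(x)^2$.*

**Definition 2 (eluder dimension).** *$\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence in which, for one $\epsilon\ge\alpha$, each input is $\epsilon$-independent of the earlier ones.*

## 4 Main Results for Contextual Bandits

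### 4.1 Assumptions

Let $\Phi$ be a class of maps $\mathcal C\times\mathcal A\to\mathbb R^k$, and let $B\ge1$. As in Appendix A of Lu et al. (2025), the multihead class consists of tuples from the single-task class that share a representation:

$$\mathcal F=\{\phi^\top w:\phi\in\Phi,\ \|w\|_2\le B\},$$

$$\mathcal F^{\otimes M}=\{(\phi^\top w_1,\dots,\phi^\top w_M):\phi\in\Phi,\ \|w_i\|_2\le B\}.$$

Their analysis takes $B=\sqrt k$.

**Assumption 1 (Shared Representation).** *$f_\star\in\mathcal F^{\otimes M}$, and each $f_\star^{(i)}$ takes values in $[-1,1]$.*

**Assumption 2 (Sub-Gaussian Noise).** *Conditionally on all earlier rounds, on the inputs of round $t$, and on $\eta_{t,1},\dots,\eta_{t,i-1}$, we have $\mathbb E\,e^{u\eta_{t,i}}\le e^{u^2/2}$ for every real $u$.*

This includes the independently drawn 1-sub-Gaussian noise of the original model.

**Assumption 3 (Bounded Features).** *$\|\phi(x)\|_2\le1$ for all $\phi\in\Phi$ and all $x$.*

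**Assumption 4 (Bounded Complexity).** *At a scale $0<\alpha\le1/(BMT)$, both $d=\dim_E(\mathcal F,\alpha)$ and $N=\mathcal N(\Phi,\alpha)$ are finite.*

For $B=\sqrt k$, the original scale $\alpha=1/(kMT)$ is admissible.

### 4.2 Algorithm Details

**Algorithm 1 (GFUCB; Lu et al., 2022, 2025).** In each round $t$:

1. Compute a minimizer $\hat f_t$ of $\|f-R\|_t^2$ over $f\in\mathcal F^{\otimes M}$.
2. Form the confidence set
$$\mathcal F_t=\{f\in\mathcal F^{\otimes M}:\ \|f-\hat f_t\|_t^2\le\beta_t,\ \ |f^{(i)}(x)|\le1\text{ for all }i,x\}.$$
3. Choose $f_t\in\mathcal F_t$ and $A_{t,i}\in\mathcal A_{t,i}$ jointly to maximize $\sum_i f_t^{(i)}(C_{t,i},A_{t,i})$, and play these actions.

As in the original, the optima are assumed to be attained. Our proof is unchanged if the constraint $|f^{(i)}|\le1$ is also imposed in step 1.

### 4.3 Regret Bound

For $\delta\in(0,1)$, put

$$L=Mk\log(3/\alpha)+\log(2N/\delta).$$

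**Theorem 1.** *Let Assumptions 1 to 4 hold, and run GFUCB with radii satisfying $32L\le\beta_t\le\beta$ for all $t\in[T]$. With probability at least $1-\delta$,*

$$\operatorname{Reg}(T)\le 1+2M\min\{d,T\}+4\sqrt{MdT\beta\log(2/\alpha)}.$$

Take $\beta_t=\beta=32L$. Since $M\min\{d,T\}\le\sqrt{MdT\cdot Mk}$, we obtain

$$\operatorname{Reg}(T)=\tilde O\Big(\sqrt{MdT\big(Mk+\log\mathcal N(\Phi,\alpha)\big)}\Big).$$

This is Theorem 1.1 of Lu et al. (2025). The entire proof is in Appendix A. The next two subsections explain its relation to the original and are not needed for it.

### 4.4 Lower Bound for Bounded Radii

The appendix of Lu et al. (2025) instantiates the radius as

$$12Mk+12\log(N/\delta)+8\alpha\sqrt{Mtk\big(Mt+\log(2Mt^2/\delta)\big)},\qquad \alpha=\frac1{kMT}.$$

Its derivation applies a fixed-design concentration bound to adaptively chosen inputs. When $M=k=N=1$, the formula is bounded for all $t\le T$ by a constant depending only on $\delta$. No such radius works.

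**Proposition 2.** *For every $c>0$ and $p<1$, there are an instance with $M=k=B=d=N=1$ and constants $\theta>0$ and $n_0$ with the following property. For every $T$, GFUCB with radii $\beta_t\le c^2$ has $\operatorname{Reg}(T)\ge\theta(T-n_0)$ with probability at least $p$.*

The proof is in Appendix B. Thus any correct version of the theorem needs a radius that grows with $T$. For the general cost of adaptivity in least squares, see Lattimore (2023).

### 4.5 Mechanism Behind the Proof

Lemma 2 of Lu et al. (2025) treats $(x_1,\dots,x_M)\mapsto\sum_i f^{(i)}(x_i)$ as a member of $\mathcal F$. This fails when the tasks receive different inputs. For example, the class $\{a\mapsto wa:|w|\le1\}$ on $\{0,1\}$ has eluder dimension $1$. The sums $\sum_i w_ia_i$ have eluder dimension at least $M$, because the unit vectors form an independent sequence.

We use the eluder dimension only within one task, and we keep that task's past squared error as a linear term in the bound. Summed over tasks, these terms equal $\|f_t-f_\star\|_t^2$, which the confidence set controls. The division of the budget among the tasks therefore never has to be tracked.

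## 5 Conclusion

The regret bound for GFUCB follows from two facts. The multihead class has a cover that pays for the representation once, and the prediction errors of a task are bounded linearly by its past squared errors. The first is a union bound, and the second is an integrated pigeonhole count.

## References

C. Dann, M. Mohri, T. Zhang, and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021. arXiv:2208.10904.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021. arXiv:2102.04132.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022. arXiv:2204.08967.

R. Lu, A. Zhao, S. S. Du, and G. Huang. Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*, 2022. arXiv:2205.15701.

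R. Lu, Y. Yue, A. Zhao, S. S. Du, and G. Huang. Towards understanding the benefit of multitask representation learning in decision process. arXiv:2503.00345, 2025.

M. Pedramfar and S. Ravanbakhsh. The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.

H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

K. Wang, K. Zhou, R. Wu, N. Kallus, and W. Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. *NeurIPS*, 2023.

C. Ye, W. Xiong, Q. Gu, and T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*, 2023. arXiv:2212.05949.

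H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang, and T. Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

## Appendix A. Bandit Regret Bound Analysis

### A.1 Main Proof

We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1.** *With probability at least $1-\delta$, we have $\|\hat f_t-f_\star\|_t^2\le32L$ for all $t\in[T]$.*

The second lemma is deterministic and concerns one task. Put $\bar d=\min\{d,T\}$.

**Lemma 2.** *Let $x_1,\dots,x_T$ be inputs, and let each of $g_1,\dots,g_T$ be a difference of two members of $\mathcal F$. Put $e_t=|g_t(x_t)|$ and $b_t=\sum_{s<t}g_t(x_s)^2$, and suppose that $e_t\le2$ for all $t$. Then for every $\lambda>0$,*

$$\sum_{t=1}^T(e_t-\lambda b_t-\alpha)\le2\bar d+\frac{\bar d}{\lambda}\log\frac2\alpha .$$

*Proof of Theorem 1.* On the event of Lemma 1, $f_\star\in\mathcal F_t$ for every $t$. Hence $g_t=f_t-f_\star$ satisfies $\|g_t\|_t^2\le4\beta$ and $|g_t^{(i)}|\le2$. Since $f_\star$ together with its optimal actions is a candidate in step 3, the regret of round $t$ is at most $\sum_i g_t^{(i)}(x_{t,i})$.

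Apply Lemma 2 to each task and add. The $M$ values of $b_t$ sum to $\|g_t\|_t^2$, so

$$\operatorname{Reg}(T)\le4\lambda\beta T+\alpha MT+2M\bar d+\frac{M\bar d}{\lambda}\log\frac2\alpha .$$

Here $\alpha MT\le1$. The infimum over $\lambda>0$ of the sum of the first and last terms is $4\sqrt{M\bar dT\beta\log(2/\alpha)}$. ∎

### A.2 Detailed Proof

We use two standard facts.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.
- **The volume bound.** For $\alpha\le1$, a Euclidean ball of radius $B$ in $\mathbb R^k$ has a $B\alpha$-cover of size at most $(3/\alpha)^k$.

*Proof of Lemma 1.* Round the representation to an $\alpha$-cover of $\Phi$, and round each head to a $B\alpha$-cover of the ball. This leaves at most $N(3/\alpha)^{Mk}$ tuples, and it changes each value by

$$|\phi(x)^\top w-\bar\phi(x)^\top\bar w|\le B\|\phi(x)-\bar\phi(x)\|_2+\|w-\bar w\|_2\le2B\alpha\le\frac2{MT}. \tag{1}$$

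Let $\mathcal V$ consist of the arrays $(\bar f-f_\star)/4$, one for each rounded tuple $\bar f$, and of the $2MT$ arrays whose only nonzero entry is $\pm1$. Since $2MT\le3/\alpha$, we have $|\mathcal V|\le2N(3/\alpha)^{Mk}=\delta e^L$.

For $v\in\mathcal V$, the entry $v_{s,i}$ is determined before $\eta_{s,i}$ is drawn. By Assumption 2, the running product of the factors $\exp(v_{s,i}\eta_{s,i}-v_{s,i}^2/2)$, in lexicographic order of $(s,i)$, is a supermartingale. Ville's inequality and a union bound give, with probability at least $1-\delta$,

$$\langle\eta,v\rangle_t\le\tfrac12\|v\|_t^2+L\qquad\text{for all }v\in\mathcal V,\ t\in[T]. \tag{2}$$

Assume (2) and fix $t$. Put $g=\hat f_t-f_\star$ and $h=\bar f-f_\star$, where $\bar f$ is the rounding of $\hat f_t$. By (1), the absolute values of the entries of $g-h$ sum to at most $2$, and in particular $\|g-h\|_t\le2$. The single-entry arrays in (2) give $|\eta_{s,i}|\le L+\frac12$ for $s<t$, so

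$$\langle\eta,g-h\rangle_t\le2L+1 .$$

Taking $v=h/4$ in (2) and using $\|h\|_t^2\le2\|g\|_t^2+8$ gives

$$\langle\eta,h\rangle_t\le\tfrac18\|h\|_t^2+4L\le\tfrac14\|g\|_t^2+4L+1 .$$

Finally, $\hat f_t$ fits the data at least as well as $f_\star$, which means $\|g-\eta\|_t^2\le\|\eta\|_t^2$. Therefore

$$\|g\|_t^2\le2\langle\eta,g\rangle_t\le\tfrac12\|g\|_t^2+12L+4 .$$

Since $L\ge1$, we conclude that $\|g\|_t^2\le24L+8\le32L$. ∎

*Proof of Lemma 2.* Fix $\epsilon\in[\alpha,2]$ and let

$$S_\epsilon=\{t\in[T]:\ \lambda b_t\le\epsilon<e_t\}.$$

Start with $K=\lceil1/(\lambda\epsilon)\rceil$ empty lists. Take the rounds $t\in S_\epsilon$ in increasing order, and append each to a list $J$ that currently minimizes $\sum_{s\in J}g_t(x_s)^2$. Just before $t$ is appended, the lists are disjoint subsets of $[t-1]$, so

$$\sum_{s\in J}g_t(x_s)^2\le\frac{b_t}{K}\le\lambda b_t\,\epsilon\le\epsilon^2<g_t(x_t)^2 .$$

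Thus, within each list, every input is $\epsilon$-independent of the earlier ones. Each list therefore has at most $\bar d$ entries, and $|S_\epsilon|\le\bar dK\le\bar d\,\big(1+\frac1{\lambda\epsilon}\big)$.

Round $t$ belongs to $S_\epsilon$ whenever $\alpha+\lambda b_t\le\epsilon<e_t$, and all such $\epsilon$ lie in $[\alpha,2]$. Hence

$$\sum_{t=1}^T(e_t-\lambda b_t-\alpha)\le\int_\alpha^2|S_\epsilon|\,\mathrm d\epsilon\le2\bar d+\frac{\bar d}{\lambda}\log\frac2\alpha .$$

∎

## Appendix B. Lower Bound

*Proof of Proposition 2.* Take one task, one context, the actions $\{0,1\}$, and the single representation $\phi(a)=a$, with $B=1$. Then $d=N=1$. Let the noise be i.i.d. and uniform on $\{\pm\frac12\}$. Draw in advance the noises for the successive plays of action $1$, and let $Z_n$ be the sum of the first $n$.

By the law of the iterated logarithm, $\liminf_n Z_n/\sqrt n=-\infty$ almost surely. So there is $n_0\ge4$ such that, with probability at least $p$, some $n\le n_0$ satisfies $Z_n<-(c+1)\sqrt n$. Set $\theta=n_0^{-1/2}$ and $f_\star(a)=\theta a$. All rewards then lie in $[-1,1]$.

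On this event, fix such an $n$, and consider any round before which action $1$ has been played exactly $n$ times. The least-squares slope is $\theta+Z_n/n$. Every slope $w$ in the confidence set therefore satisfies

$$w\le\theta+\frac{Z_n}{n}+\frac c{\sqrt n}<\theta-\frac1{\sqrt n}\le0 ,$$

and GFUCB plays action $0$. It follows that action $1$ is played at most $n_0$ times in total. Every other round has regret $\theta$. ∎
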